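# A Worst-Case Perspective on the Curvature of Unsatisfiable Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balanced Forman Curvature (BFC) of the literal-clause graph has been proposed as a measure of difficulty for the Boolean Satisfiability Problem (SAT). On random $k$-SAT it tends to $2/k-2$ as the clause density grows. We ask how high the curvature of an unsatisfiable formula can be. If every edge has curvature above $1/3$, then the formula is satisfiable, and at $1/3$ the problem is already NP-complete. The same jump occurs for every clause width $k\ge3$ at a threshold $\kappa_k$, with $\kappa_3=1/6$. For large $k$ we prove $\kappa_k=2/k-2+k^{2-o(1)}2^{-k}$, determining the last term up to a factor $O(\log^2k)$. The main ingredient is a new family of unsatisfiable formulas that nearly meet the Lovász Local Lemma bound, although each pair of variables shares a factor $k/\log^2k$ fewer clauses than the worst pair in the known extremal formulas.

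## 1 Introduction

Graph Neural Networks (GNNs) for SAT pass messages between literals and the clauses that contain them [11]. Negatively curved edges obstruct message passing [13], and this led Skenderi [12] to study the BFC of the literal-clause graph. That paper proves that the curvature of random $k$-SAT converges to $2/k-2$ as the density grows. It also observes that trained solvers succeed more often once instances are rewired to raise their curvature. The rewiring changes the constraints, and the paper leaves open how to alter curvature while respecting the SAT problem.

This suggests a question about arbitrary formulas: *how far can the curvature be raised before it forces a formula to be satisfiable?* The answer limits every flattening procedure that preserves satisfiability. We find it exactly for general formulas and for 3-SAT, and up to a logarithmic factor in the second-order term for large width. In each case SAT passes directly from trivial to NP-complete.

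The closest earlier results concern occurrences of variables. Tovey [14] and Kratochvíl, Savický and Tuza [7] proved a jump from trivial to NP-complete for that parameter. Hoory and Szeider [6] located the jump up to a logarithm, and Gebauer, Szabó and Tardos [5] located it at $(2/e+o(1))2^k/k$. More recently, Peltonen and Wattenhofer [8] showed that SAT stays NP-complete when the literal-clause graph is 3-regular. Regularity alone guarantees only curvature $-2/3$.

Degree bounds do not settle our question, because BFC also depends on how clauses overlap. The extremal formulas of [5] have an edge of curvature $2/k-2+O(k2^{-k})$, whatever clauses are added to them. We show that the true excess over $2/k-2$ is larger by a factor $k^{1-o(1)}$. To the best of our knowledge, these curvature thresholds have not been studied before.

## 2 Background

### 2.1 Formulas and their graphs

A clause is a nonempty set of literals on distinct variables. A CNF formula is a finite, nonempty list of clauses. Repeated clauses are allowed, although our constructions do not need them. In a $k$-CNF formula every clause has exactly $k$ literals.

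The Literal-Clause Graph (LCG) joins a literal $i$ to a clause $j$ when $i\in j$. As in [12], it has no edges between complementary literals. We write $d_v$ for the degree of a node. The *codegree* of two literals, or of two variables, is the number of clauses containing both.

### 2.2 Balanced Forman curvature

Fix an edge $i\sim j$. Let $A$ be the set of other clauses that contain $i$ and a second literal of $j$. Let $B$ be the set of literals of $j$, other than $i$, that lie in a clause of $A$. The incidences between $A$ and $B$ correspond to the 4-cycles through the edge. Let $\gamma$ be the maximum degree of the bipartite graph formed by these incidences.

The BFC [13], in the bipartite form used in [12], is $0$ if $\min\{d_i,d_j\}=1$. Otherwise it is

$$
\kappa(i,j)=\frac2{d_i}+\frac2{d_j}-2+\frac{|A|+|B|}{\gamma\max\{d_i,d_j\}},\tag{1}
$$

where the last term is $0$ if $A$ is empty.

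## 3 Curvature Thresholds and Their Relationship with Hardness

**Setting and notation.** Let $\kappa_{\min}(F)$ be the least curvature of an edge in the LCG of $F$. For $k\ge3$, put

$$
\kappa_k=\max\{\kappa_{\min}(F): F\text{ is an unsatisfiable }k\text{-CNF formula}\}.
$$

Appendix A.1 shows that the maximum is attained. Logarithms are to base 2. All proofs are in the Appendix.

**Exact thresholds.** High curvature certifies satisfiability, regardless of which literal nodes are complementary.

**Theorem 3.1.** *Every CNF formula with $\kappa_{\min}>1/3$ is satisfiable, and so is every 3-CNF formula with $\kappa_{\min}>1/6$. In both cases a solution can be found in polynomial time. Both constants are attained by unsatisfiable formulas. In particular, $\kappa_3=1/6$.*

The proof turns the curvature condition into a matroid on the literals in which every clause is dependent. We then choose the false literals to form an independent set. As soon as unsatisfiable formulas appear, they can be used to encode any SAT instance.

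**Theorem 3.2.** *SAT is NP-complete on CNF formulas with $\kappa_{\min}\ge1/3$. For every fixed $k\ge3$, it is NP-complete on $k$-CNF formulas with $\kappa_{\min}\ge\kappa_k$. The reductions from 3-SAT have linear size. For $k=3$, every edge of the output has curvature exactly $1/6$.*

**The threshold at large width.** For wide clauses, the limiting curvature of random formulas also governs the worst case.

**Theorem 3.3.** *For every $k\ge2^{14}$,*

$$
2^{-14}\,\frac{k^2}{2^k\log^2k}\;\le\;\kappa_k-\Big(\frac2k-2\Big)\;\le\;\frac{2e\,k(k+1)}{2^k}.
$$

*The upper bound holds for every $k\ge3$.*

The upper bound follows quickly from the Local Lemma. The lower bound needs a new construction, for the following reason. Suppose two literals $i,i'$ have codegree $t>k$, and let $j$ contain both. Then $\gamma\ge t-1$ and $d_i\ge t$, so (1) gives

$$
\kappa(i,j)\le \frac2k-2+\frac4{t-1}.
$$

In the tree formulas of [5], every clause containing the literal of an internal node also contains the literal of one of its two children. Some codegree is therefore $\Omega(2^k/k)$, which caps the excess at $O(k2^{-k})$. At the other extreme, unsatisfiable linear formulas [10] have codegree one, but we know of none with degrees $o(2^k)$. We need small degrees and small codegrees together.

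**Theorem 3.4.** *For every $k\ge2^{14}$ there is an unsatisfiable $k$-CNF formula in which each variable occurs in at most $2^{k+7}(\log k)/k$ clauses and each pair of variables occurs in at most $2^{k+11}(\log^2k)/k^2$ clauses.*

The recursion adapts that of Hoory and Szeider [6], who forbid patterns on disjoint groups of variables. We forbid patterns on the lines of a finite geometry. Each variable then lies in many gadgets, while each pair lies in at most two. A final step adds clauses that create the 4-cycles needed for Theorem 3.3.

**Other graph encodings.** The constants $1/3$ and $1/6$ are specific to the LCG. Two other encodings are common. The variable-clause graph merges each literal with its negation. The graph used by NeuroSAT [11] joins the two by an edge.

**Proposition 3.5.** *The bounds of Theorem 3.3 also hold for the variable-clause graph. For the LCG with negation edges, SAT is polynomial when the minimum BFC exceeds $-1/3$, and NP-complete when it is only required to be at least $-1/3$.*

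The second statement is an easy variant of Tovey's argument [14], included for comparison.

## 4 Conclusions

**Practical takeaways and future work.** Every 3-CNF formula has an equisatisfiable 3-CNF re-encoding of linear size and constant positive curvature $1/6$. No such re-encoding can guarantee more. This gives a sharp worst-case answer to the flattening problem raised in [12]. In our re-encoding, the LCG falls into bounded components, and all the difficulty lies in which literals are complementary. A hardness score based on LCG curvature is therefore sensitive to the encoding. We make no claim about the accuracy of trained GNNs on these instances.

We have not closed the factor $\log^2k$ in Theorem 3.3, and we do not know $\kappa_k$ exactly for any $k\ge4$.

**Closing remarks.** The value $2/k-2$ arose in [12] as a limit over random formulas. It is also, up to $k^{2-o(1)}2^{-k}$, the curvature at which $k$-SAT stops being trivial.

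## A Appendix

Appendix A.1 collects local bounds on curvature. Appendices A.2 and A.3 prove the exact thresholds and the hardness jump. Appendices A.4 and A.5 treat large width, and A.6 treats the other encodings.

### A.1 Local bounds

**Lemma A.1.** *Let $d\le d'$ be the degrees at the ends of an edge $i\sim j$.*

*(a) If $d\ge2$, then $\kappa(i,j)\le 2/d-2+2d/d'$.*

*(b) If $d=d'\ge3$ and $\kappa(i,j)>0$, then $\gamma=1$ and $|A|=|B|=d-1$.*

*(c) In a $k$-CNF formula with $k\ge3$, we have $2/k-2<\kappa(i,j)\le\min\{2/k,\ 2/k-2+2k/d_i\}$.*

*Proof.* (a) The case $A=\emptyset$ is immediate. Otherwise, the graph between $A$ and $B$ has no isolated node, so $|A|\le\gamma|B|$ and $|B|\le\gamma|A|$. Hence

$$
(|A|+|B|)/\gamma\le2\min\{|A|,|B|\}\le2(d-1).
$$

Substitute this in (1).

(b) Positivity means $(|A|+|B|)/\gamma>2d-4\ge d-1$. Since $|A|,|B|\le d-1$, this forces $\gamma=1$. Then $|A|=|B|>d-2$.

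(c) The lower bound and the case $d_i=1$ are immediate. For $d_i\ge k$, use (a). For $2\le d_i<k$, part (a) gives the bound $2/d_i-2+2d_i/k$. This is convex in $d_i$ and equals $2/k$ at both $1$ and $k$. ∎

By (c), any fixed unsatisfiable $k$-CNF formula has $\kappa_{\min}=2/k-2+\varepsilon$ with $\varepsilon>0$. An edge with at least this curvature has $d_i\le2k/\varepsilon$, so its curvature lies in a finite set. The maximum defining $\kappa_k$ is therefore attained.

### A.2 Proof of Theorem 3.1

Call a matroid on a set of literals *suitable* if its rank function satisfies $\operatorname{rk}(X)\ge|X|/2$ for all $X$, and every clause inside its ground set is dependent.

**Lemma A.2.** *If the literals of each nontrivial component of the LCG carry a suitable matroid, then the formula is satisfiable.*

*Proof.* Take the direct sum of these matroids, giving each isolated literal its own summand of rank one. Rado's theorem [9] says that a family of sets has an independent transversal if any $t$ of the sets have a union of rank at least $t$. The pairs $\{x,\neg x\}$ satisfy this condition. Make exactly the literals of the transversal false. Every clause is dependent, so it contains a true literal. ∎

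**Lemma A.3.** *Let $d\ge3$. A family of clauses of width $d$ on at most $4d-8$ literals, any two sharing at most two literals, has a suitable matroid.*

*Proof.* Put $r=2d-4$. Two clauses together contain at least $r+2$ literals, so a set of size at most $r+1$ contains at most one clause. Declare a set independent if it has size at most $r$ and contains no clause.

To check the exchange axiom, let $I,J$ be independent with $|I|<|J|$. If $|J\setminus I|=1$, then $J$ extends $I$. Otherwise choose distinct $u,v\in J\setminus I$. If both $I+u$ and $I+v$ contained a clause, then $I+u+v$ would contain two different clauses. This is impossible, since its size is at most $r+1$.

Singletons are independent. If $|X|\ge2$, take a subset of size $\min\{|X|,r+1\}$ and delete one element, chosen from its clause if it contains one. This gives $\operatorname{rk}(X)\ge\min\{|X|-1,r\}\ge|X|/2$. ∎

**General formulas.** Suppose $\kappa_{\min}>1/3$. No edge has an end of degree one. If the degrees on an edge were $d<d'$, Lemma A.1(a) would give $\kappa\le2/d-2/(d+1)\le1/3$. Thus each nontrivial component is $d$-regular for some $d$. The same lemma gives $\kappa\le2/d$, so $d\le5$.

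If $d=2$, the component is a 4-cycle, and the uniform matroid of rank one on its two literals is suitable.

If $d\ge3$, Lemma A.1(b) shows that any two nodes have either zero or two common neighbours. Connected bipartite graphs with this property are called semibiplanes. By Brouwer's classification [1, 2], there are exactly one, two and four of degrees $3$, $4$ and $5$, respectively. They are listed below, where $Q_d$ is the hypercube and $H$ is the incidence graph of the complements of the Fano lines.

| $d$ | Graphs | Nodes on each side |
|---|---|---|
| 3 | $Q_3$ | 4 |
| 4 | $H$, $Q_4$ | 7, 8 |
| 5 | the 11-point biplane, the bipartite double of the icosahedron | 11, 12 |
| 5 | $H\,\square\,K_2$, $Q_4\,\square\,K_2$ | 14, 16 |

Lemma A.3 covers the first three rows. In the last row, take the direct sum of the matroids of the two 4-regular layers. Each clause is dependent, because its four neighbours in its own layer already are. Lemma A.2 now applies.

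**Width three.** Suppose a 3-CNF formula has $\kappa_{\min}>1/6$. By Lemma A.1(c) and the convention for degree one, every literal that occurs has degree $2$ or $3$.

At a literal of degree $2$, the curvature is $-1/3$, $1/3$ or $1/6$ according as its two clauses share one, two or three literals. So they share exactly two. At a literal of degree $3$, Lemma A.1(b) applies. Consequently, intersecting clauses share exactly two literals, and no pair of literals lies in three clauses.

Any two 2-subsets of a triple intersect, so all clauses in a component meet pairwise. Let $\{a,b,c\}$ and $\{a,b,c'\}$ be two of them. Any other must consist of $c$, $c'$ and one of $a,b$. The component therefore has four literals, and Lemmas A.3 and A.2 apply.

In both cases the components have bounded size, so the matroids can be constructed in polynomial time. Matroid intersection [3] then finds the transversal.

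**Sharpness.** Take

$$
(x\vee y)(y\vee z)(x\vee z)(x\vee y\vee z),
$$

together with the same four clauses with every literal negated. This is unsatisfiable, since it requires two true and two false variables. Every edge has $\gamma=1$. Edges at 2-clauses have $|A|=|B|=1$ and curvature $1/3$. Edges at 3-clauses have $|A|=|B|=2$ and curvature $2/3$.

For width three, take all eight clauses on $x,y,z$. Every edge has $d_i=4$, $|A|=|B|=2$ and $\gamma=1$, so its curvature is $1/6$. ∎

### A.3 Proof of Theorem 3.2

Call a formula a *template* if its clauses are distinct and have a common width at least three, and it has two intersecting clauses $C,C'$ whose union contains no third clause.

The next lemma extracts a forced literal from an unsatisfiable formula, as in [7], but without changing the graph. Using such constants to simulate fan-out is in the spirit of Feder [4].

**Lemma A.4.** *Fix an unsatisfiable formula $U$ and a template $T$. There is a linear-size reduction from 3-SAT to formulas whose LCG is, apart from isolated nodes, a disjoint union of copies of the LCGs of $U$ and $T$.*

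*Proof. Constants.* To *cut* a variable $x$, replace every occurrence of $\neg x$ by a fresh variable $x'$. This preserves the LCG up to isolated nodes. Cutting all variables of $U$ in turn ends in a formula with only positive literals, which is satisfiable.

Let $U'$ be the first satisfiable formula in this sequence, and let $x$ be the variable just cut. If a solution of $U'$ made $x$ false, we could make $x'$ true and obtain a solution of the preceding formula. So $U'$ forces $x$ to be true. Moreover, $\neg x$ does not occur in $U'$. Each fresh copy of $U'$ thus supplies an unused literal that is forced to be false.

*Forks.* A fork is a constraint $(b\vee a)\wedge(b\vee c)$. Start with the clauses of a 3-CNF formula as constraints. While a literal $\ell$ lies in more than one constraint, replace it by a fresh variable $y$ in one of them and by a fresh variable $y'$ in the others. Then add the fork $(\ell\vee\neg y)\wedge(\ell\vee\neg y')$.

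This preserves satisfiability. After linearly many steps, each literal lies in at most one constraint.

*Implementation.* Represent each constraint by a copy of the LCG of $T$, labelling its literal nodes as follows.

- For a 3-clause, put its literals on three nodes of $C$. Put forced-false literals on the rest of $C$.
- For a fork, put $b$ in $C\cap C'$, $a$ in $C\setminus C'$ and $c$ in $C'\setminus C$. Put forced-false literals on the rest of $C\cup C'$.

Each forced-false literal comes from its own copy of $U'$. All remaining nodes receive fresh positive literals, which can be set to true. Every clause other than the designated one or two contains such a literal, so the copy expresses exactly the constraint. No literal labels two nodes, so the copies are disjoint in the LCG. ∎

The hypercube $Q_k$ is the LCG of a $k$-CNF formula, with the even vertices as clauses. Every edge has curvature $2/k$. For $k\ge4$ it is a template, with $C$ and $C'$ the neighbourhoods of $0$ and $e_1+e_2$. Indeed, a third clause meets each of these in at most two literals. To lie in their union, it would need $k=4$ and would have to contain both $e_3$ and $e_1+e_2+e_4$. These are at distance four, which is impossible.

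Now apply Lemma A.4 in three ways.

- For general formulas, use $T=Q_4$ and the unsatisfiable formula with $\kappa_{\min}=1/3$ from A.2.
- For $k\ge4$, use $T=Q_k$ and a formula $U$ attaining $\kappa_k$. Lemma A.1(c) gives $\kappa_k\le2/k$.
- For $k=3$, use the formula of all eight clauses on $x,y,z$ as both $U$ and $T$, with $C=\{x,y,z\}$ and $C'=\{x,y,\neg z\}$. ∎

### A.4 Proof of Theorem 3.4

**Parameters.** By Bertrand's postulate, choose a prime $q$ with $k/(16\log k)\le q\le k/(8\log k)$. Put

$$
w=\lfloor\log(2q^2)\rfloor,\qquad m=wq,\qquad h=k-w-m,\qquad D=2^{k+2-w}.
$$

For $k\ge2^{14}$ we have $2\le w\le2\log k\le q$, $m\le k/4\le h$ and $2w\le k\le D$. Since $q^2<2^w\le2q^2$,

$$
\frac{2\cdot2^k}{q^2}\le D<\frac{4\cdot 2^k}{q^2}\le2^{10}\,\frac{2^k\log^2k}{k^2}.\tag{2}
$$

**Lines and patterns.** Consider the $m$ points $\{1,\dots,w\}\times\mathbb F_q$. The *lines* are the $q^2$ sets $\{(t,\alpha t+\beta):1\le t\le w\}$ with $\alpha,\beta\in\mathbb F_q$, each ordered by $t$. Each point lies on $q$ lines, and two lines share at most one point.

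Choose subspaces $P_0\subset\dots\subset P_{w-2}=\mathbb F_2^w$ with $\dim P_s=s+2$, where $P_0$ is spanned by $e_1$ and the all-ones vector. Write $p_s=2^{s+2-w}$ for the density of $P_s$. The choice of $P_0$ gives the following property.

(∗) For each coordinate $t$ there is a coordinate $t'\ne t$ such that a uniform element of $P_s$ is uniform on the pair $(t,t')$.

Indeed, take $t'=1$ if $t\ne1$, and $t'=2$ otherwise.

Let $R_0=\mathbb F_2^m$. For $s\ge1$, let $R_s$ be the set of assignments to the points in which no line carries a pattern from $P_{s-1}$.

**Lemma A.5.** *For $0\le s\le w-2$, we have $|P_s|\,|R_s|\,2^h\le D$.*

*Proof.* Equality holds for $s=0$. For $s\ge1$, assign the points uniformly at random, and let $Z$ count the lines whose pattern lies in $P_{s-1}$.

By (∗), the event for a given line is independent of the value at any single point. Two lines share at most one point, so these events are pairwise independent. Hence $\operatorname{Var}Z\le\mathbb EZ=q^2p_{s-1}$, and Chebyshev's inequality gives

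$$
2^{-m}|R_s|=\Pr(Z=0)\le\frac1{q^2p_{s-1}}.
$$

As $p_s=2p_{s-1}$, we get $|P_s||R_s|2^h\le2\cdot2^k/q^2\le D$. ∎

**Cells.** A *cell of level $s$* is built on an ordered tuple $I$ of $w$ variables, called its *interface*. It has a *block* $X$ of $m$ fresh variables, indexed by the points, and a set $Y$ of $h$ fresh *padding* variables.

For each $(a,x,y)\in P_s\times R_s\times\mathbb F_2^h$, the cell has the clause on $I\cup X\cup Y$ that is falsified exactly by $(a,x,y)$. These clauses have width $k$, and by Lemma A.5 there are at most $D$ of them. If $s\ge1$, the cell also has $q^2$ *children* of level $s-1$, whose interfaces are the lines of $X$.

We claim that an assignment satisfying a cell of level $s$ and all its descendants gives $I$ a pattern outside $P_s$. The values on $X$ lie in $R_s$: this is trivial for $s=0$, and follows by induction from the children otherwise. A pattern in $P_s$ on $I$ would therefore falsify a clause of the cell, which proves the claim.

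Let $F$ consist of a cell of level $w-2$ on a fresh interface, together with all its descendants. Since $P_{w-2}=\mathbb F_2^w$, the formula $F$ is unsatisfiable.

**Degrees and codegrees.** A block variable occurs in at most $q+1$ cells: its own, and the children on the lines through it. Every other variable occurs in at most one cell. So degrees are at most $(q+1)D\le8\cdot2^k/q\le2^{k+7}(\log k)/k$.

Two variables in the same block can share only their own cell and one child. Any other pair shares at most one cell. So codegrees are at most $2D$, and (2) completes the proof. ∎

### A.5 Proof of Theorem 3.3

**Upper bound.** By [5, Theorem 1.1], a $k$-CNF formula is satisfiable if each variable occurs at most $\lfloor2^{k+1}/(e(k+1))\rfloor$ times. An unsatisfiable one thus has a literal with $d_i>2^k/(e(k+1))$. Apply Lemma A.1(c).

**Lower bound.** We add clauses, called *braces*, to the formula $F$ of A.4. The result remains unsatisfiable.

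Let $i$ be a literal of a block variable in a cell of level at least one. Its variable lies in the interfaces of $q$ children, which we call the children at $i$. Let $\ell_i$ be the number of clauses of these $q$ cells that contain $i$. By (∗), $\ell_i\le qD/2$, and the padding makes $\ell_i$ even.

Create $\ell_i/2$ pairs of braces for $i$. For the $r$-th pair, select padding variable number $r\bmod h$ from each child at $i$. One brace contains $i$ and these $q$ variables. The other contains $i$ and their negations. Fill each brace to width $k$ with fresh variables that are used nowhere else.

*Non-block literals have degree at most $2D$.* This is clear for the root interface and for the filler variables. A padding literal lies in at most $D/2$ clauses of its own cell. It also lies in braces made for the $2w$ literals on that cell's interface. The number of these braces is at most

$$
2w\Big(\frac{qD}{4h}+1\Big)=\frac{mD}{2h}+2w\le\frac{3D}2 .
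$$

*Every edge has $\gamma\le2D$.* A brace contains only one block literal, so pairs of block literals still have codegree at most $2D$. Every other pair includes a literal of degree at most $2D$. Finally, two clauses share at most $k\le D$ literals.

Now fix an edge $i\sim j$. If $d_i\le2D$, then $\kappa(i,j)\ge2/k-2+1/D$, including when $d_i=1$.

Suppose $d_i>2D$. Then $i$ is a block literal in a cell of level at least one, and $d_i\le D+2\ell_i$. Hence $\ell_i>d_i/4$. We show that $|A|\ge\ell_i/2$ for each of the three possible kinds of clause $j$.

1. *$j$ belongs to the cell whose block contains $i$.* Then $j$ has a literal on every variable of that block. In each child at $i$, apply (∗) with $t$ the coordinate of $i$. Exactly half of the child's clauses through $i$ agree with $j$ at coordinate $t'$.
2. *$j$ belongs to a child at $i$.* Then $j$ has a literal on every padding variable of that child. It shares a second literal with one brace from each of the $\ell_i/2$ pairs.
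3. *$j$ is a brace for $i$.* Then $j$ contains a padding literal of each child at $i$. That literal lies in half of the child's clauses through $i$.

Since $d_i>k$, equation (1) gives

$$
\kappa(i,j)\ge\frac2k-2+\frac{d_i/8}{2D\,d_i}=\frac2k-2+\frac1{16D}.
$$

This bound therefore holds at every edge, and (2) gives the theorem. ∎

### A.6 Proof of Proposition 3.5

**The variable-clause graph.** Lemma A.1(c) uses only that the graph is bipartite and that clause nodes have degree $k$. The upper bound follows as before.

For the lower bound, use the formula of A.5. Non-block variables have degree at most $4D$, and every edge has $\gamma\le4D$. At a variable of degree at most $4D$, the excess over $2/k-2$ is at least $1/(2D)$.

Any other variable $v$ is a block variable with $4D<d_v\le D+2\ell$, where $\ell=\ell_v+\ell_{\neg v}$. Each clause through $v$ shares a second variable either with all $\ell$ child clauses through $v$ or with all $\ell$ braces through $v$. Hence $|A|\ge\ell\ge3d_v/8$, and the excess is at least $3/(32D)>1/(16D)$.

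**The LCG with negation edges.** Here we use the general definition of BFC [13]. It is $0$ at an edge with an end of degree one. Otherwise, for end degrees $a,b$, it is $2/a+2/b-2$ plus nonnegative terms that vanish when the edge lies in no triangle or 4-cycle.

A negation edge lies in no such cycle. If its two literals occur $d,d'\ge1$ times, its curvature is $2/(d+1)+2/(d'+1)-2$. This exceeds $-1/3$ only when $d=d'=1$. Above the threshold, deleting the clauses with pure literals therefore leaves every variable with at most two occurrences. Such formulas are decidable in polynomial time [14].

For hardness, start with a 3-CNF formula. For each variable $x$, replace $\neg x$ throughout by a fresh variable $x'$ and add the clause $\neg x\vee\neg x'$. Then apply the fork step of Lemma A.4, writing each fork as two clauses. Both steps preserve satisfiability.

Now negative literals occur at most once and positive literals at most twice, and a literal that occurs twice lies only in 2-clauses. Every edge joins a node of degree at most two to a node of degree at most three. Its curvature is therefore at least $-1/3$. ∎
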